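# The Arithmetic–Memory Trade-off of Speculative Decoding with Certified Drafts

Claude

*Autonomous unpublished manuscript*

## Abstract

Speculative decoding reads the weights of a large model less often than standard decoding does, and pays with extra arithmetic. We show that both costs can fall together, and determine by how much. Suppose that a draft model is *certified*: its next-token probabilities are within a known relative error $\varepsilon$ of the target's. For any batch size $\gamma$ up to order $\varepsilon^{-2}$, *thinned speculative decoding* samples exactly from the target with $O(\varepsilon\sqrt\gamma)$ target evaluations and $O(\varepsilon/\sqrt\gamma)$ serial target passes per token of a long generation. For every exact black-box algorithm, the product of these costs is $\Omega(\varepsilon^2)$ in the worst case, so the whole curve is optimal.

The method can also build its own drafts. Take a constant-depth circuit of size $W$, made of weighted averages and Lipschitz gates, with a constant vocabulary. This includes ReLU Transformers with bounded row $\ell_1$ norms and mean-scaled attention scores. With a draft of size $\tilde O(\gamma)$ in fast memory, a token costs $\tilde O(\sqrt{W\gamma})$ operations and $\tilde O(\sqrt{W/\gamma})$ weight reads, at inverse-polynomial total variation error for the whole text. Exactness costs a further factor $\tilde O(\sqrt n)$ for a context window of $n$ tokens. The trade-off without this factor is optimal up to polylogarithmic factors when the circuit's inputs are black boxes.

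## 1 Introduction

Standard decoding from an autoregressive model pays twice for each token: it reads all the weights, and it does arithmetic with all of them. Speculative decoding (Leviathan et al., 2023; Chen et al., 2023) reduces the first cost without changing the output distribution. A cheap draft model guesses several tokens, and one pass over the target's weights checks them all.

The second cost goes up. Leviathan et al. name this as a limitation, since it leaves nothing to gain on hardware without spare arithmetic. Better verification rules and larger draft trees do not remove it. Any method that is exact for arbitrary targets must evaluate the target at every token it outputs (Proposition 2.1).

We ask what is possible when the draft comes with an error guarantee. Our method flags a random fraction $f$ of the positions and never evaluates the target elsewhere. To compensate, it magnifies the difference between target and draft by $1/f$ at the flagged positions. These magnified differences accumulate like a random walk, so one pass can check about $(f/\varepsilon)^2$ flags. Table 1 shows the resulting costs.

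| Method | Target evaluations | Serial target passes |
|---|---|---|
| Standard decoding | $1$ | $1$ |
| Token-by-token verification, $1/\varepsilon$ guesses | $1$ | $\varepsilon$ |
| Thinned, batch size $\gamma\lesssim\varepsilon^{-2}$ | $\varepsilon\sqrt\gamma$ | $\varepsilon/\sqrt\gamma$ |

*Table 1. Worst-case costs per token of a long generation, up to constants, for a draft of relative error $\varepsilon$.*

No exact black-box algorithm can improve the product of the two columns. The output must be correlated with the draft's errors by order $\varepsilon$ per token. We show that a pass on $b$ prefixes supplies only $O(\sqrt b)$ of this correlation, however the prefixes are arranged.

Certified drafts may be hard to obtain from training, but for networks with bounded norms they can be sampled from the target itself. Applying our method to a hierarchy of such drafts gives a token for about the square root of the cost of a forward pass. The hidden factor is exponential in the depth, so this is an asymptotic statement about width. Throughout, an evaluation is charged from scratch, without a KV cache. Section 4.3 compares the result with cached decoding.

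Our contributions are:

1. An exact decoder for certified drafts that lowers arithmetic and memory reads together, with a matching black-box lower bound. The bounds agree up to constants for one draft, and up to $O(K^{3/2})$ in each cost for $K$ sufficiently accurate drafts (Section 3).
2. A square-root bound for decoding from bounded-depth circuits of averages and Lipschitz gates, with no draft supplied. It comes with a lower bound for algorithms that may schedule individual input neurons, but treat each as a black box (Section 4).

## 2 Thinned Speculative Decoding

### 2.1 Overview

Let $M_p$ be the target and $M_q$ the draft. They map a prefix $v$ to distributions $p(\cdot\mid v)$ and $q(\cdot\mid v)$ on a vocabulary of size $V\ge2$. We generate $T$ tokens. An algorithm is *exact* if their joint law is the one given by $M_p$.

The method has three steps. It flags positions at random. It drafts enough tokens to cover $\gamma$ flags. It then evaluates the flagged positions in one pass, and accepts or rejects an initial segment of the draft. The draft tokens can themselves be produced in this way from a smaller model.

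### 2.2 Certified Drafts

Some knowledge of the target is needed before any evaluation can be skipped.

**Proposition 2.1.** *An algorithm that is exact for every $M_p$ almost surely evaluates $M_p$ at all $T$ prefixes $x_{<t}$ of its output $x$.*

*Proof.* Suppose that with positive probability it outputs $x$ without evaluating $x_{<t}$. Change the target only at $x_{<t}$, giving $x_t$ probability zero. The same runs still occur with positive probability, which contradicts exactness. ∎

**Definition 2.2.** $M_q$ is an *$\varepsilon$-certified draft* for $M_p$ if, for a known $\varepsilon$,
$$|p(x\mid v)-q(x\mid v)|\le\varepsilon\,q(x\mid v)\qquad\text{for all }v,x.$$

If the logits of two models differ by at most $\xi\le1/2$, their probability ratios lie in $[e^{-2\xi},e^{2\xi}]$. So $\varepsilon=4\xi$ is a certificate.

**Definition 2.3.** A *hierarchy* is a sequence of models $M_0,\dots,M_K=M_p$ with sizes $c_j\ge2c_{j-1}$, where $M_{j-1}$ is an $\varepsilon_j$-certified draft for $M_j$.

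A *pass* of $M_j$ evaluates it on $b\ge1$ prefixes chosen before the pass. It adds $bc_j$ to the operation count $\mathrm{Ops}$ and $c_j$ to the read count $\mathrm{Mem}$. The smallest model $M_0$ is kept in fast memory and adds nothing to $\mathrm{Mem}$. We assume that the activations of a batch fit in fast memory, and do not charge for handling tokens and probability vectors.

### 2.3 Thinned Sampling

For $\varepsilon\le f\le1$, define at each prefix
$$r=q+\frac{p-q}{f}.$$
The certificate gives $|r-q|\le(\varepsilon/f)q$, so $r$ is a distribution. Also $p=(1-f)q+fr$.

Flag each position independently with probability $f$. The *thinned model* uses $r$ at flagged positions and $q$ elsewhere. Averaged over the flags, it generates text with the target's law.

Algorithm 1 samples the thinned model by rejection. The likelihood ratio of a long draft can be very large, so we cut the draft as soon as the ratio exceeds $1+\theta$. The parameters are an integer $\gamma\ge1$ and tolerances $\theta_j>0$. We require
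$$\sum_{j=1}^K\theta_j\le\frac18,\qquad f_j:=\varepsilon_j\sqrt\gamma\,\theta_j^{-3/2}\le1.\tag{1}$$

> **Algorithm 1** $\mathrm{Generate}(j,\mathit{prefix},N)$
>
> 1. If $j=0$, sample $N$ tokens from $M_0$ one at a time and return them.
> 2. Flag each of the next $N$ positions independently with probability $f_j$.
> 3. Split these positions into blocks, ending a block after every $\gamma$-th flag.
> 4. For each block in order, repeat the following *attempt* while the block has $k\ge1$ unfilled positions. The flags are not redrawn.
>    - Set $y_1,\dots,y_k\gets\mathrm{Generate}(j-1,\mathit{prefix},k)$.
>    - With one pass of $M_j$ and one of $M_{j-1}$, find their probabilities $p_i$ and $q_i$ of $y_i$ given $\mathit{prefix}+y_{<i}$, for flagged $i$ only.
>    - Set $L_t\gets\prod_{\text{flagged }i\le t}\bigl(1+(p_i/q_i-1)/f_j\bigr)$ for $t\le k$.
>    - Set $\tau\gets\min(\{t:L_t>1+\theta_j\}\cup\{k\})$.
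>    - With probability $L_\tau/(1+\theta_j)^2$, append $y_1,\dots,y_\tau$ to $\mathit{prefix}$.
> 5. Return the $N$ new tokens.

Appendix A.1 proves that $\mathrm{Generate}(j,\cdot,\cdot)$ is exact for $M_j$. We decode by calling it with $j=K$ and $N=T$.

## 3 Analysis

### 3.1 Number of Attempts

**Lemma 3.1.** *At level $j$, whatever the flags and the prefix, an attempt fills the rest of its block with probability at least $1-4\theta_j$.*

*Proof.* Drop the index $j$, and let $\delta=\varepsilon/f=\theta^{3/2}/\sqrt\gamma$. Under the draft's law, $L_t$ is a martingale started at 1. It has at most $\gamma$ factors. Each has conditional mean 1 and lies in $[1-\delta,1+\delta]$. Hence
$$\mathbb E(L_k-1)^2\le(1+\delta^2)^\gamma-1\le e^{\theta^3}-1\le2\theta^3 .$$
Doob's maximal inequality gives $\Pr(\tau<k)\le2\theta^3/\theta^2=2\theta$. Since $\mathbb EL_\tau=1$, the attempt is accepted with probability $(1+\theta)^{-2}\ge1-2\theta$. Subtracting the two bounds proves the claim. ∎

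### 3.2 Number of Arithmetic Operations and Memory Reads

**Theorem 3.2.** *Assume (1), and let $C_\theta=\sum_{j=1}^K\varepsilon_jc_j\theta_j^{-3/2}$. Algorithm 1 is exact, evaluates at most $\gamma$ prefixes per pass, and satisfies*
$$\mathbb E\,\mathrm{Ops}\le T\bigl(2c_0+3C_\theta\sqrt\gamma\bigr),\qquad \mathbb E\,\mathrm{Mem}\le\frac{6\,TC_\theta}{\sqrt\gamma}+6c_K .$$

*Proof.* Put $\rho_j=1/(1-4\theta_j)$. By (1), $\prod_j\rho_j\le2$. By Lemma 3.1, a block at level $j$ takes at most $\rho_j$ attempts in expectation, conditionally on the flags.

Let $T_j$ be the expected total number of tokens requested from level $j$, and $N_j$ the expected number of calls to it. Then $T_K=T$ and $N_K=1$. A call with $F$ flags has at most $1+F/\gamma$ blocks, and each attempt makes one call to the level below. Therefore
$$T_{j-1}\le\rho_jT_j,\qquad N_{j-1}\le\rho_j\bigl(N_j+f_jT_j/\gamma\bigr).$$
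Level $j$ checks at most $\rho_jf_jT_j$ prefixes in expectation. Downward induction now gives $T_0\le2T$ and, at level $j$,
$$\mathbb E[\text{checked prefixes}]\le2f_jT,\qquad \mathbb E[\text{attempts}]=N_{j-1}\le2+\frac{2T}\gamma\sum_{i\ge j}f_i .\tag{2}$$

A checked prefix costs $c_j+c_{j-1}\le\frac32c_j$ operations, and an attempt costs at most that many reads. Sum over $j$, using $\sum_{j\le i}c_j\le2c_i$ and $\sum_jf_jc_j=C_\theta\sqrt\gamma$. ∎

With $K=1$ and $\theta_1=1/8$, the bounds (2) give the last row of Table 1.

**Corollary 3.3.** *Given an $\varepsilon$-certified draft and $1\le\gamma\le1/(512\varepsilon^2)$, exact decoding takes in expectation at most $46\varepsilon\sqrt\gamma\,T$ target evaluations and $2+46\varepsilon T/\sqrt\gamma$ target passes.*

For a hierarchy, the relevant quantity is
$$C=\sum_{j=1}^K\varepsilon_jc_j .$$
It weights the size of each model by the error of its draft. Taking $\theta_j=1/(8K)$ gives the following.

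**Corollary 3.4.** *If every $\varepsilon_j\le(8K)^{-3/2}\gamma^{-1/2}$, exact decoding takes $O(c_0+K^{3/2}C\sqrt\gamma)$ expected operations and $O(K^{3/2}C/\sqrt\gamma)$ expected reads per token, plus $O(c_K)$ reads in total.*

### 3.3 Optimality

The lower bounds allow any adaptive choice of prefixes, any batch sizes, and unlimited memory of earlier answers. The vocabulary is $\{\pm1\}$. The algorithm's *view* consists of its random bits and the answers received so far.

**Lemma 3.5.** *Let each prefix $v$ carry a random variable $h(v)\in[-1,1]$. Suppose that during a run we mark disjoint sets of prefixes $\mathcal U_1,\mathcal U_2,\dots$, each determined by the view when it is marked. Assume that:*

- *given that view, the variables $h(v)$, $v\in\mathcal U_k$, are independent with means in $[-\beta,\beta]$;*
- *given the final view, each unmarked $h(v)$ has mean in $[-\beta,\beta]$.*

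*Let $Q$ be the number of marked prefixes, $R$ the number of nonempty sets, and $X$ the output. Then*
$$\mathbb E\sum_{t=1}^Th(X_{<t})X_t\le\beta T+40\,\mathbb E\sqrt{QR}.$$

*Proof.* For marked $v$, write $h(v)$ as its conditional mean at the time of marking plus a remainder $Z_v$. The output is determined by the final view. So these means and the unmarked prefixes together contribute at most $\beta T$.

The remainders in $\mathcal U_k$ contribute at most
$$\max_{x\in\{\pm1\}^T}\Bigl|\sum_{t:\,x_{<t}\in\mathcal U_k}Z_{x_{<t}}x_t\Bigr|.$$
By Lemma A.1, this has conditional expectation at most $40\sqrt{|\mathcal U_k|}$. Finally, $\sum_k\sqrt{|\mathcal U_k|}\le\sqrt{QR}$. ∎

**Theorem 3.6.** *Fix $T$, sizes $c_j\ge2c_{j-1}$, and errors with $\sum_j\varepsilon_j\le1$. Suppose that an algorithm accesses the models only through passes and is exact for every hierarchy with these parameters. Then for some such hierarchy, even if $M_0$ is free,*
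$$\mathbb E\sqrt{\mathrm{Ops}\cdot\mathrm{Mem}}\ge CT/160 .$$
*In particular, $\mathbb E\,\mathrm{Ops}\cdot\mathbb E\,\mathrm{Mem}\ge(CT/160)^2$ and $\mathbb E\,\mathrm{Ops}\ge CT/160$. If passes contain at most $\gamma$ prefixes, then $\mathbb E\,\mathrm{Mem}\ge CT/(160\sqrt\gamma)$.*

*Proof.* Draw independent uniform signs $s_j(v)$, and let $M_j$ have the distributions
$$p_j(x\mid v)=\frac12\Bigl(1+\frac x2\sum_{i\le j}\varepsilon_is_i(v)\Bigr).$$
All probabilities are at least $1/4$, and $|p_j-p_{j-1}|=\varepsilon_j/4$. So the certificates hold.

Fix $j$. By exactness, the probability that $X_{<t}=v$ depends only on the signs at proper prefixes of $v$. Hence
$$\mathbb E\sum_ts_j(X_{<t})X_t=T\varepsilon_j/2 .$$

Let $Q_j$ and $R_j$ count the evaluations and passes of the models $M_j,\dots,M_K$. Just before each such pass, mark those of its prefixes that are not yet marked. Nothing seen so far depends on their signs $s_j$. Lemma 3.5 with $h=s_j$ and $\beta=0$ gives $\mathbb E\sqrt{Q_jR_j}\ge T\varepsilon_j/80$.

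In every run, $\mathrm{Ops}\ge\sum_j(c_j-c_{j-1})Q_j\ge\frac12\sum_jc_jQ_j$, and likewise $\mathrm{Mem}\ge\frac12\sum_jc_jR_j$. By Cauchy–Schwarz,
$$\mathbb E\sqrt{\mathrm{Ops}\cdot\mathrm{Mem}}\ge\frac12\sum_jc_j\,\mathbb E\sqrt{Q_jR_j}\ge\frac{CT}{160}.$$
Some choice of signs attains this average. The other claims follow from Cauchy–Schwarz, from $\mathrm{Mem}\le\mathrm{Ops}$, and from $\mathrm{Ops}\le\gamma\,\mathrm{Mem}$ for batches of size at most $\gamma$. ∎

### 3.4 Walltime Improvement and Choosing $\gamma$

Suppose that the hardware performs $\kappa$ operations in the time of one read. A target pass on $b$ prefixes then takes time $c_1\max(1,b/\kappa)$. By Proposition 2.1, methods that are exact for arbitrary targets cannot be more than $\kappa$ times faster than standard decoding.

**Corollary 3.7.** *Let the draft be $\varepsilon$-certified and of negligible cost, and let $\kappa$ be an integer with $1\le\kappa\le1/(512\varepsilon^2)$. For long generations, the best worst-case speedup of an exact black-box algorithm is $\Theta(\sqrt\kappa/\varepsilon)$.*

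*Proof.* With $\gamma=\kappa$, Corollary 3.3 gives expected time at most $c_1(2+46\varepsilon T/\sqrt\kappa)$. Any algorithm takes time at least $\max(\mathrm{Mem},\mathrm{Ops}/\kappa)\ge\sqrt{\mathrm{Ops}\cdot\mathrm{Mem}/\kappa}$. Theorem 3.6 bounds its expectation below by $c_1\varepsilon T/(160\sqrt\kappa)$. Standard decoding takes time $c_1T$. ∎

At $\kappa=1$ there is no spare arithmetic, and the speedup is still of order $1/\varepsilon$.

## 4 Approximation Models Built from the Target

### 4.1 Averaging Circuits

**Definition 4.1.** An *averaging circuit* with constant $\Lambda\ge1$ has three kinds of nodes, all with values in $[-1,1]$:

- a *leaf* is an arbitrary function of the prefix, counted at unit size and cost;
- an *average* computes $\sum_iw_iu_i$ from any number of inputs, where $\sum_i|w_i|\le1$;
- a *Lipschitz gate* applies, at unit cost, a function of at most two inputs that is $\Lambda$-Lipschitz in the maximum norm.

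The logits are $\Lambda$ times the values of $V$ designated nodes. The size $W$ counts nodes and wires, and $D$ is the depth.

For an integer $\ell\ge1$ and a sufficiently large absolute constant $a_1$, put
$$\Gamma=V\ell\,(a_1\Lambda\log_2W)^{2D+2}.$$

**Lemma 4.2.** *Let $0<\xi\le1$ and $\Gamma/\xi^2\le W$. There is a random model of size at most $\Gamma/\xi^2$, drawn without evaluating any leaf, with the following property. At each fixed prefix, all its logits are within $\xi$ of the circuit's, except with probability $Ve^{-\ell/8}$.*

Appendix A.3 proves this by nested multilevel Monte Carlo.

### 4.2 Decoding at Square-Root Cost

**Theorem 4.3.** *There is an absolute constant $a_2$ for which the following holds. Let $M_p$ be an averaging circuit, and let $1\le\gamma\le W/(4a_2\Gamma)$. There is a decoder that keeps a draft of size $O(\Gamma\gamma)$ in fast memory, evaluates at most $\gamma$ prefixes per pass, and has*
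$$\mathbb E\,\mathrm{Ops}=O\bigl(T\sqrt{\Gamma W\gamma}\bigr),\qquad\mathbb E\,\mathrm{Mem}=O\bigl(T\sqrt{\Gamma W/\gamma}+W\bigr).$$
*Its drafts are drawn once, before decoding.*

*(a) If $\ell\ge8\ln(TV\log_2W/\eta)$, the law of the whole output is within total variation $\eta$ of the target's.*

*(b) Suppose that the circuit reads only the last $n$ tokens, and that $\ell\ge8\ln(2V^{n+1}\log_2W)$. With probability at least $1/2$, the drafts make the decoder exact for every $T$ and every prompt of at least $n$ tokens.*

*Proof.* Let $K\ge1$ be the largest integer with $W4^{-K}\ge a_2\Gamma\gamma$. Set
$$c_j=W4^{j-K},\qquad\xi_j=\sqrt{\Gamma/c_j},\qquad\varepsilon_j=12\xi_j .$$
For $j<K$, draw $M_j$ from Lemma 4.2 with error $\xi_j$. Call a prefix *good* if all these models meet their error bounds there. A fixed prefix is bad with probability at most $KVe^{-\ell/8}$, and $K\le\log_2W$.

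At a good prefix, the logits of $M_j$ and $M_{j-1}$ differ by at most $\xi_j+\xi_{j-1}=3\xi_j$. For large $a_2$ this is at most $1/2$, so the inequality in Definition 2.2 holds with $\varepsilon_j$.

We enforce the inequality at the other prefixes as follows. Let $\tilde p_0=p_0$. At each prefix, let $\tilde p_j=p_j$ if $|p_j-\tilde p_{j-1}|\le\varepsilon_j\tilde p_{j-1}$ for all tokens, and let $\tilde p_j=\tilde p_{j-1}$ otherwise. These models form a hierarchy with sizes $O(c_j)$, and $\tilde p_K=p$ at good prefixes.

Run Algorithm 1 on this hierarchy with
$$\theta_j=\bigl(2^{-j/2}+2^{-(K-j)/2}\bigr)/50 .$$
These sum to less than $1/8$. Since $\varepsilon_j\sqrt\gamma\le12\cdot2^{-j}/\sqrt{a_2}$, the first term of $\theta_j$ gives
$$f_j\le12\cdot50^{3/2}\,2^{-j/4}/\sqrt{a_2}.$$
So (1) holds for large $a_2$, and $\sum_jf_j=O(1)$. Since $\varepsilon_jc_j=12\sqrt{\Gamma W}\,2^{j-K}$, the second term gives
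$$C_\theta=O\Bigl(\sqrt{\Gamma W}\sum_j2^{-(K-j)/4}\Bigr)=O\bigl(\sqrt{\Gamma W}\bigr).$$
Also $c_0=O(\Gamma\gamma)=O(\sqrt{\Gamma W\gamma})$. Theorem 3.2 now gives the costs, and shows that the output has the law of $\tilde p_K$.

For (a), couple generation from $\tilde p_K$ with generation from $p$ so that they agree until the first bad prefix. The text generated from $p$ is independent of the drafts. It therefore meets a bad prefix with probability at most $TKVe^{-\ell/8}\le\eta$.

For (b), a union bound shows that all $V^n$ contexts are good with probability at least $1/2$. ∎

### 4.3 Transformers

Consider a Transformer with constant depth and vocabulary, layers of width $O(d)$, and a window of $n$ tokens. Assume the following, with bounds independent of $d$ and $n$:

- weight matrices have rows of bounded $\ell_1$ norm, and embeddings, biases and gains have bounded entries;
- activation functions are Lipschitz, as ReLU is;
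- the stabilizing constants in normalization layers are bounded away from zero;
- each attention score is a bounded multiple of the *mean* of the coordinatewise products of query and key.

The usual square-root scaling of scores meets the last condition only for heads of bounded dimension.

All activations are then bounded. After rescaling, matrix rows, variances and scores are averages, possibly of products. An attention output is a quotient of two averages, whose denominator is bounded below. Products, exponentials, inverse square roots and quotients are Lipschitz on the ranges that occur.

Taking embedding coordinates as leaves, we get an averaging circuit with $\Lambda,D=O(1)$ and $W=O(nU)$. Here $U=d^2+nd$ is the order of the cost of one step with a KV cache.

**Corollary 4.4.** *For such a Transformer, and $\gamma$ in the range of Theorem 4.3, a token of a long generation costs $\tilde O(\sqrt{nU\gamma})$ operations and $\tilde O(\sqrt{nU/\gamma})$ weight reads, at total variation error $\eta$ for the whole text. With a suitable fixed choice of drafts, exact decoding costs $\tilde O(n\sqrt{U\gamma})$ operations and $\tilde O(n\sqrt{U/\gamma})$ weight reads per token. The notation hides polylogarithmic factors in $n,d,T,1/\eta$.*

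At $\gamma=1$, and up to these factors, the first bound improves on a cached step by $\sqrt{U/n}\ge\sqrt d$. The exact bound improves on it by at least $d/n$.

### 4.4 A Lower Bound for Individual Reads

Theorem 3.6 treats each model as a whole. An algorithm might instead evaluate part of a network, inspect the result, and then decide what to read next. We now allow this.

Fast memory is initially empty, and holds at most $S$ leaves and $S$ prefixes. Bringing in a leaf or a prefix costs one read. Evaluating a resident leaf on a resident prefix costs one operation, and is the only way to learn its value. Everything else is free, including remembering all values seen.

**Theorem 4.5.** *For all large $m$ there is an averaging circuit with $m$ leaves, size $O(m)$, $D=V=2$ and $\Lambda=1$, with the following property. Let $1\le S\le m/8$. Suppose that, for every choice of leaf functions, an algorithm generates $T$ tokens within total variation $1/m$ of the target. Then for some choice,*
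$$\mathbb E\,\mathrm{Ops}=\Omega\Bigl(\frac{T\sqrt m}{\log m}\Bigr),\qquad\mathbb E\,\mathrm{Mem}=\Omega\Bigl(\frac{T\sqrt{m/S}}{\log m}\Bigr),\qquad\mathbb E\,\mathrm{Ops}\cdot\mathbb E\,\mathrm{Mem}=\Omega\Bigl(\frac{T^2m}{\log^2m}\Bigr).$$

The proof is in Appendix A.4. The decoder of Theorem 4.3(a) runs in this model with $S=O(\Gamma\gamma)$. It brings in $O(1)$ prefixes per token in expectation, by (2) and $\sum_jf_j=O(1)$. For $\sqrt{m\gamma}\le T\le\mathrm{poly}(m)$, it matches the last two bounds up to polylogarithmic factors. At $\gamma=1$ it also matches the first.

## 5 Related Work

Most theory of speculative decoding concerns the number of target passes. Yin et al. (2024) analyze token-level rejection. Block verification (Sun et al., 2025) checks a draft jointly, and Thomas et al. (2026) extend its optimality among single-path rules. Kobus and Gündüz (2025), Pankratov and Alistarh (2025) and Pan (2026) study the gain from large draft trees. Draft hierarchies appear in Spector and Ré (2023) and Mohri et al. (2025). These works evaluate the target at every accepted token. Speculative cascades (Narasimhan et al., 2024) and sampled attention (Lee et al., 2026) allow the output distribution to change.

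Two lines of work are closest to ours, and they correspond to the ends of our curve. At $\gamma=1$, thinning is a form of the squeeze principle, which uses a known bound to avoid evaluating a density (Devroye, 1986). Exact simulation of diffusions similarly checks a path only at random times (Beskos and Roberts, 2005). At $\gamma\approx\varepsilon^{-2}$, we use the fact that sequence-level verification tolerates $\varepsilon^{-2}$ tokens rather than $\varepsilon^{-1}$. Anari et al. (2025) exploit this fact for parallel sampling. To our knowledge, the curve between these ends, its lower bound, and the square-root trade-off for networks are new.

Calling more accurate approximations less often is the idea of multilevel Monte Carlo (Giles, 2008; Rhee and Glynn, 2015). Jacot (2026) applies it to approximate diffusion sampling. Lemma 4.2 adapts multilevel estimation of nested expectations (Syed and Wang, 2023) and path sampling in networks (Barron and Klusowski, 2018).

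Square-root rates for simulating a Lipschitz function of one unknown coin appear in Nacu and Peres (2005). Smoother functions admit faster simulation (Holtz et al., 2011). Dividing a run into windows of reads, as we do in Appendix A.4, follows Hong and Kung (1981).

## 6 Discussion

With a certified draft, speculation can reduce arithmetic as well as memory reads. For one draft, the worst-case product of the two costs is determined up to a constant, and the batch size selects the point on the curve. For bounded averaging circuits, this gives about the square root of the cost of a forward pass.

The main limitation is the certificate. We do not know how to certify a small draft for a large trained language model with a useful $\varepsilon$. The drafts of Section 4 need strong norm bounds, and their size grows exponentially with depth. We have not optimized constants or run experiments. The lower bounds concern black-box models or leaves, and do not exclude algorithms that use their internal structure.

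Three questions remain. The first is whether the factor $K^{3/2}$ in Corollary 3.4 is necessary. The second is whether exact decoding in Theorem 4.3 can avoid the extra dependence on the context window. The third is to find the optimal trade-off when the certificate varies with the prefix.

Sections 2 and 3 use nothing specific to language. They apply to any sequential simulation with finitely many outcomes per step and a cheap surrogate of known relative error.

## A Appendix

### A.1 Correctness of Thinned Speculative Decoding

We use induction on the level $j$. Level 0 is standard sampling. At level $j$, the inductive hypothesis says that drafts have the law of $M_{j-1}$.

Fix the flags and the current prefix. Write $\mathbf q(y)$ and $\mathbf r(y)$ for the probabilities of a continuation $y$ under the draft and the thinned model. The certificate gives $\mathbf r(y)=0$ whenever $\mathbf q(y)=0$. Otherwise, $L_{|y|}=\mathbf r(y)/\mathbf q(y)$.

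Each factor of $L_t$ lies in $[0,1+\theta_j]$, because $\varepsilon_j/f_j\le\theta_j$. Also $L_{\tau-1}\le1+\theta_j$, where $L_0=1$. So $L_\tau\le(1+\theta_j)^2$, and the acceptance probability is valid.

Let $\mathcal Y$ be the set of possible stopped strings $y_1,\dots,y_\tau$. Every possible draft of length $k$ has exactly one initial segment in $\mathcal Y$. Hence $\sum_{y\in\mathcal Y}\mathbf r(y)=1$. An attempt appends a given $y\in\mathcal Y$ with probability
$$\mathbf q(y)\cdot\frac{\mathbf r(y)}{\mathbf q(y)(1+\theta_j)^2}=\frac{\mathbf r(y)}{(1+\theta_j)^2}.$$

A rejected attempt changes nothing. So some attempt is almost surely accepted, and the first accepted string has law $\mathbf r$ on $\mathcal Y$. It is nonempty. Induction on the number of unfilled positions shows that the block, and then the whole output, has the law of the thinned model.

Finally, average over the independent flags. With $p$ and $q$ denoting the distributions of $M_j$ and $M_{j-1}$, an output $x$ has probability
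$$\prod_t\bigl[(1-f_j)\,q(x_t\mid x_{<t})+f_j\,r(x_t\mid x_{<t})\bigr]=\prod_tp(x_t\mid x_{<t}).\qquad∎$$

### A.2 Correlation Available from One Pass

**Lemma A.1.** *Let $\mathcal U$ be a set of $Q$ strings over $\{\pm1\}$, each of length less than $T$. Let $Z_v$, $v\in\mathcal U$, be independent, with mean zero and $|Z_v|\le2$. Then*
$$G(\mathcal U)=\max_{x\in\{\pm1\}^T}\Bigl|\sum_{t:\,x_{<t}\in\mathcal U}Z_{x_{<t}}x_t\Bigr|$$
*satisfies $\mathbb E\,G(\mathcal U)\le\|G(\mathcal U)\|_4\le40\sqrt Q$.*

*Proof.* We use induction on $Q$. The case $Q=0$ is trivial.

Descend the binary tree of strings, always choosing a child whose subtree contains at least as many elements of $\mathcal U$ as its sibling's. Call the resulting path $y$. The subtrees hanging off $y$ contain disjoint subsets $\mathcal U_i$ of $\mathcal U$. Their sizes satisfy $Q_i\le Q/2$ and $\sum_iQ_i\le Q$.

Any path follows $y$ for some time, and then may turn into one of these subtrees. The turning step contributes at most 2. Therefore
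$$G(\mathcal U)\le H+2+\max_iG(\mathcal U_i),$$
where $H$ is the largest absolute partial sum along $y$.

The full sum along $y$ has fourth moment at most $16Q+48Q(Q-1)\le48Q^2$. Doob's inequality gives $\|H\|_4\le\frac43\,48^{1/4}\sqrt Q\le4\sqrt Q$. By induction,
$$\bigl\|\max_iG(\mathcal U_i)\bigr\|_4\le40\Bigl(\sum_iQ_i^2\Bigr)^{1/4}\le40\cdot2^{-1/4}\sqrt Q .$$
The claim follows because $4+2+40\cdot2^{-1/4}<40$. ∎

### A.3 Drafts for Averaging Circuits

We prove Lemma 4.2. Let $N=\lceil\log_2W\rceil+1$. For each node $u$ of depth at most $s$, and each $0\le k<N$, we construct a random formula $\hat u_k$ with values in $[-1,1]$. At every prefix it will satisfy
$$\|\hat u_k-u\|_2\le A_s2^{-k},\qquad\operatorname{size}(\hat u_k)\le B_s4^k,$$
where $A_s=(4\Lambda\sqrt N)^s$ and $B_s=(5N)^s$. The norm is over the choice of formula. Sizes count nodes, which determines the size of a formula up to a constant.

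Leaves are evaluated exactly. For the inductive step, write $A=A_{s-1}$ and $B=B_{s-1}$.

*Lipschitz gates.* Apply the gate to the level-$k$ formulas of its inputs. The error is at most $\sqrt2\Lambda A2^{-k}$, and the size is at most $1+2B4^k$.

*Averages.* Let $u=\sum_iw_iu_i$. By adding a zero input, assume that $\sum_i|w_i|=1$. For $0\le t\le k$, let $Y_t$ be the mean of $4^{k-t}$ independent copies of
$$\operatorname{sign}(w_J)\,\bigl(\hat u_{J,t}-\hat u_{J,t-1}\bigr),\qquad\Pr(J=i)=|w_i|,$$
where $\hat u_{J,-1}=0$. All copies use fresh indices and formulas. Let $\hat u_k$ be $\sum_tY_t$ clipped to $[-1,1]$.

Before clipping, the mean telescopes to $\sum_iw_i\,\mathbb E\hat u_{i,k}$. So the bias is at most $A2^{-k}$. Each copy at level $t$ has $L_2$ norm at most $3A2^{-t}$, so the variance is at most
$$\sum_{t=0}^k4^{t-k}\cdot9A^24^{-t}\le9NA^24^{-k}.$$
Clipping cannot increase the error, which is therefore at most $4\sqrt N\,A2^{-k}$. The size is at most
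$$1+\sum_{t=0}^k4^{k-t}\bigl(B4^t+B4^{t-1}+2\bigr)\le5NB4^k .$$
This completes the induction.

Now take the least $k$ with $2\Lambda A_D2^{-k}\le\xi$. Then $4^k\le16\Lambda^2A_D^2/\xi^2\le\Gamma/\xi^2\le W$, so $k<N$. By Chebyshev's inequality, one formula estimates a given logit to within $\xi$ with probability at least $3/4$. By Hoeffding's inequality, the median of $\ell$ independent formulas fails with probability at most $e^{-\ell/8}$.

Do this for all $V$ logits, and take a union bound. The total size is
$$O(V\ell B_D4^k)=O\bigl(V\ell\Lambda^2(80\Lambda^2N^2)^D/\xi^2\bigr),$$
which is at most $\Gamma/\xi^2$ when $a_1$ is large enough. ∎

### A.4 Lower Bound for Individual Reads

We prove Theorem 4.5.

*The circuit.* Let the leaves be $g_1,\dots,g_m$, and put $\omega=\sqrt{4\ln m/m}$. Token $x\in\{\pm1\}$ has logit $xz(v)$, where
$$\Sigma(v)=\sum_{i=1}^mg_i(v),\qquad z(v)=\max\Bigl(0,\ \frac1{\omega m}-\frac{|\Sigma(v)|}m\Bigr).$$
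This is one average followed by a 1-Lipschitz function, which is a linear combination of three ReLUs. Choose all values $g_i(v)$ as independent uniform signs, and set $h(v)=\cos(\omega\Sigma(v))$.

*Correlation required.* Under the target, the next token has mean $\tanh z(v)$. Wherever $z>0$, we have $h\ge\cos1$. On the event $|\Sigma|\le1/(2\omega)$, we have $z\ge1/(2\omega m)$. Since $2\le1/(2\omega)\le\sqrt m$ for large $m$, the standard bound on central binomial probabilities shows that this event has probability $\Omega(1/(\omega\sqrt m))$. Hence
$$\mathbb E[h\tanh z]=\Omega\bigl(\omega^{-2}m^{-3/2}\bigr)=\Omega\Bigl(\frac1{\sqrt m\log m}\Bigr).$$

Under the target, the probability of reaching $v$ does not depend on the leaf values at $v$. A total variation error of $1/m$ changes the expected sum below by at most $2T/m$. So the algorithm's output satisfies
$$\mathbb E\sum_th(X_{<t})X_t=\Omega\Bigl(\frac T{\sqrt m\log m}\Bigr).\tag{3}$$

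*Correlation available.* Given the view, the unseen leaf values are independent uniform signs. If at most $m/2$ values at $v$ have been seen, the conditional mean of $h(v)$ has absolute value at most
$$(\cos\omega)^{m/2}\le e^{-m\omega^2/4}=1/m .$$

Divide the run into windows of $\lfloor m/8\rfloor$ reads, the last possibly shorter. At most $S+m/8\le m/4$ different leaves are resident during a window. At the end of each window, mark every unmarked prefix at which more than $m/4$ values are known.

At most $m/2$ values are known at a prefix when it is marked. At most $m/4$ are known at a prefix that is never marked. So Lemma 3.5 applies with $\beta=1/m$, and (3) gives
$$\mathbb E\sqrt{QR}=\Omega\Bigl(\frac T{\sqrt m\log m}\Bigr).$$
Fix leaf functions for which this bound holds.

*Counting costs.* Each marked prefix has used more than $m/4$ distinct evaluations. A read creates at most $S$ new pairs of a resident leaf and a resident prefix. Hence
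$$Q\le\frac4m\min(\mathrm{Ops},\,S\cdot\mathrm{Mem}).$$
There are at most $1+16\,\mathrm{Mem}/m$ windows, and $R\ge1$ forces $\mathrm{Mem}>m/4$. So $R\le20\,\mathrm{Mem}/m$. Also $R\le Q$. Therefore
$$m\sqrt{QR}\le\min\Bigl(4\,\mathrm{Ops},\ \sqrt{80S}\,\mathrm{Mem},\ \sqrt{80\,\mathrm{Ops}\cdot\mathrm{Mem}}\Bigr).$$
Taking expectations, and applying Cauchy–Schwarz to the last term, proves all three bounds. ∎
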